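# Tight Bounds on Sample Reuse under Heavy-Tailed Noise and Weak Average Smoothness: When One Gradient per Sample Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dimension-free sample complexity of finding an $\varepsilon$-stationary point when the gradient noise has a bounded $p$-th moment and the samples satisfy $q$-weak average smoothness, with $p,q\in(1,2]$. Fradin, Sadiev, Condat and Richtárik determined the optimal rate when every sample may be evaluated at two points. We prove that **one evaluation per sample attains the same rate if and only if $p\le 2q/(2q-1)$**. With $p'=p/(p-1)$ and the other parameters fixed, the single-point complexity is $\Theta(\varepsilon^{-\max\{4,\,2+p'/q,\,p'\}})$, whereas the previous bound was $O(\varepsilon^{-2-p'})$. We also determine the complexity when only $m$ samples, designated before they are drawn, may be reused.

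If the objective has a Lipschitz Hessian, we obtain tight single-point bounds for small $\varepsilon$, such as $\Theta(\varepsilon^{-\max\{p',\,5/2+2/p\}})$ for $q=2$. All these bounds match without logarithmic factors. The lower bounds hold for arbitrary randomized algorithms that also receive exact function values.

## 1 Introduction

Let $F$ be a smooth, possibly nonconvex function that is accessed through samples:
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)].$$
The task is to output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. Suppose that the gradient noise has only a $p$-th moment, bounded by $\sigma_1^p$. Under $q$-weak average smoothness ($q$-WAS) with constant $\bar L$ and initial gap $\Delta$, Fradin et al. (2025) obtained the optimal complexity
$$\Big(\frac{\sigma_1}{\varepsilon}\Big)^{p'}+\frac{\bar L\Delta}{\varepsilon^2}\Big(\frac{\sigma_1}{\varepsilon}\Big)^{p'/q}\qquad(\varepsilon\le\sigma_1).\tag{1}$$

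Their lower bound does not depend on the number $K$ of points at which a sample is evaluated. Their optimal method, NSGD-MVR, needs $K=2$, because it uses the difference $\nabla f(x_t,\xi)-\nabla f(x_{t-1},\xi)$. Their alternative, NSGD-Hess, needs stochastic Hessians. Neither is available when a sample is a single gradient measurement that cannot be repeated. To our knowledge, the best guarantee in that case has been $O(\varepsilon^{-2-p'})$, which makes no use of $q$-WAS.

> *How much sample reuse does the optimal heavy-tailed rate (1) require?*

For sufficiently heavy tails, it requires none. Large noise values must be averaged over many samples. They are also rare, so by Hölder's inequality their contribution to the mean changes slowly with $x$. That contribution can therefore be estimated from old samples without evaluating them again.

### 1.1 Our Contributions

The following statements hold for $p,q\in(1,2]$ in the accuracy range (2) below.

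- **A sharp threshold.** Under $q$-WAS, the single-point complexity is (1) plus $\bar L\Delta\sigma_1^2/\varepsilon^4$. The extra term is always dominated if $p\le 2q/(2q-1)$. Otherwise it determines the exponent of $\varepsilon$ (Corollary 5.3).
- **The trade-off with sample reuse.** Above the threshold, a budget of $m$ reused samples divides the extra term by $(1+m\varepsilon^2/(\bar L\Delta))^{2q/p'-1}$. This is optimal for every $m$.
- **Tight bounds under $(q,\delta)$-similarity.** When the smoothness $L_1$ of $F$ is separated from the smoothness $\delta$ of the noise, the single-point complexity contains the fractional power $(\delta/L_1)^{q(2-p)/(p(q-1))}$. With a Lipschitz Hessian, the same mechanism gives new exponents of $\varepsilon$ (Theorem 5.1).
- **When Hessians help.** Let $p=q$, let $F$ have a Lipschitz Hessian, and let the stochastic Hessians be the derivatives of the stochastic gradients. Then Hessians improve on the best single-point first-order exponent exactly when $p>3/2$ (Corollary 5.4).

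**Table 1.** Exponents of $1/\varepsilon$ under $q$-WAS, with the other parameters fixed and positive.

| Setting | One point: previous upper bound | One point: this paper (tight) | Two points |
|---|---|---|---|
| General $p,q$ | $2+p'$ | $\max\{4,\,2+p'/q,\,p'\}$ | $\max\{2+p'/q,\,p'\}$ |
| $p=q=3/2$ | $5$ | $4$ | $4$ |
| $p=q$, Lipschitz $\nabla^2F$ | $3/2+p'$ | $\max\{1+p',\,(5+p')/2\}$ | $1+p'$ |
| $q=2$, Lipschitz $\nabla^2F$ | $3/2+p'$ | $\max\{p',\,5/2+2/p\}$ | $\max\{p',\,2+p'/2\}$ |

The theorems include the endpoint $p=2$, but our subject is $p<2$, where the threshold and the fractional powers appear.

### 1.2 Related Works

**Lower bounds.** The chain construction is due to Carmon et al. (2020). Arjevani et al. (2023) introduced the $K$-point protocol, Bernoulli masking and smooth progress indicators, all of which we use. Fradin et al. (2025) adapted them to general $(p,q)$ for zero-respecting algorithms. Jiang (2026) placed the hidden coordinates in separate blocks and extended that bound to randomized algorithms without exact function values. None of these bounds distinguishes $K=1$ from $K=2$.

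**Single-point methods.** Normalized SGD attains $O(\varepsilon^{-2-p'})$ (Hübler et al., 2025; Liu and Zhou, 2025). This is also the single-point rate in Jiang (2026, Corollary 1). With a Lipschitz Hessian, extrapolated momentum gives the exponent $3/2+p'$ up to logarithms (Cutkosky and Mehta, 2020, 2021), and we borrow that extrapolation. Arjevani et al. (2020) and Sadiev et al. (2025) replace the second evaluation by a Hessian-vector product.

**Medians and clipping.** Symmetric or nearly symmetric heavy-tailed noise permits faster rates. Puchkin et al. (2024) obtain finite-variance estimates from coordinatewise medians, a device that we also use. Vukovic and Jakovetic (2026) treat asymmetric noise whose law does not depend on $x$, given one exact gradient. We assume no symmetry, and the noise law may depend on $x$. Our telescoping over clipping levels is in the spirit of multilevel Monte Carlo (Giles, 2008). Our two-point correction is the MVR correction of Cutkosky and Orabona (2019).

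## 2 Notation and Assumptions

**Notation.** Fix $p,q\in(1,2]$, with conjugate exponents $p',q'$. Norms are Euclidean or operator norms, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. We write $\operatorname{clip}(v,\lambda)=\min\{1,\lambda/\|v\|\}v$ and $e(x,\xi)=\nabla f(x,\xi)-\nabla F(x)$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $p$ and $q$.

**Assumption 2.1 (Objective).** $F(0)-\inf F\le\Delta$, the gradient of $F$ is $L_1$-Lipschitz, and its Hessian is $L_2$-Lipschitz. We allow $L_2=\infty$, which imposes no condition on second derivatives.

**Assumption 2.2 (Bounded $p$-th central moment).** For all $x$, $\mathbb E\,e(x,\xi)=0$ and $\|e(x,\xi)\|_{L^p}\le\sigma_1$.

**Assumption 2.3 ($(q,\delta)$-similarity).** For all $x,y$, $\|e(x,\xi)-e(y,\xi)\|_{L^q}\le\delta\|x-y\|$.

The **$q$-WAS class** is defined by the gap bound, Assumption 2.2, and
$$\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_{L^q}\le\bar L\|x-y\|.$$
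With $L_2=\infty$, it contains the class with $L_1=\delta=\bar L/2$ and is contained in the class with $L_1=\delta=2\bar L$.

**Protocol.** Fix any finite $K\ge2$. In each round, a randomized algorithm chooses the type of the round and its query points. A fresh sample $\xi$ is then drawn.

- A *single-point round* returns $F(x)$, $f(x,\xi)$ and $\nabla f(x,\xi)$ at one point.
- A *multi-point round* returns these quantities at up to $K$ points, together with $\nabla^2f(x,\xi)$ where it exists.

Let $\mathfrak n(m)$ be the least $n$ for which some algorithm with at most $n$ rounds, at most $m$ of them multi-point, achieves $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every instance in every dimension. Our upper bounds use only stochastic gradients and $K=2$.

**Parameters.** Put $L=\min\{L_1,\sqrt{L_2\varepsilon}\}$ and
$$A=\frac{L\Delta}{\varepsilon^2},\quad A_1=\frac{L_1\Delta}{\varepsilon^2},\quad B=\frac{\delta\Delta}{\varepsilon^2},\quad S=\frac{\sigma_1^2}{\varepsilon^2},\quad N=\Big(\frac{\sigma_1}{\varepsilon}\Big)^{p'},$$
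$$\kappa=\max\{1,\delta/L\},\qquad \rho=\frac{q'(2-p)}p,\qquad \nu=\frac{2q}{p'}-1,\qquad \nu_+=\max\{\nu,0\}.$$
Thus $\nu\le0$ exactly when $p\le2q/(2q-1)$. We work throughout in the range
$$0<\varepsilon\le\sigma_1,\qquad A\ge128.\tag{2}$$
For $\theta\in[1/N,1]$, define $V(\theta)=S\theta^{1-2/p}$. Then
$$S=V(1)\le V(\theta)\le V(1/N)=N,\qquad \theta^{1/q'}V(\theta)=S\theta^{\nu/q}.$$
Finally, set
$$H(\theta)=\max_{1/N\le\vartheta\le\theta}\vartheta^{1/q'}V(\vartheta)=\max\{S\theta^{\nu/q},\,N^{1/q}\}.\tag{3}$$

## 3 Lower Complexity Bounds

All our lower bounds follow from one family of inequalities. Put $T_1=A$, and put $T_\theta=\min\{A,B\theta^{1/q'}\}$ for $\theta<1$.

**Theorem 3.1.** There is $c\in(0,1]$, depending only on $p$, with the following property. Assume (2), and suppose that an algorithm with budgets $(n,m)$ achieves $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ under Assumptions 2.1–2.3 in every dimension. Then $n\ge cN$ and
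$$\frac n{V(\theta)}+\theta m\ \ge\ c\,T_\theta\qquad\text{for every }\theta\in[1/N,1].\tag{4}$$
The hard sample functions are $C^\infty$ and satisfy $\|\nabla^2f(x,\xi)-\nabla^2F(x)\|_{L^q}\le\delta$.

The proof is in Appendices A and B. The instance has about $T_\theta$ stages. The direction that unlocks a stage appears only on an event of probability $\theta$, and on that event it is covered by Gaussian noise of size $\sigma_1\theta^{-1/p}$. Averaging out this noise takes about $V(\theta)$ single-point rounds. Cancelling it takes about $1/\theta$ multi-point rounds. The endpoint $\theta=1/N$ gives the stochastic term of Fradin et al. (2025).

Adding such noise to the usual rotated chain is not enough. Queries to that chain may have norm $\sqrt T$, so a correlation of $T^{-1/2}$ with the next direction already unlocks it. We place all protected directions in one block of constant radius, which forces a constant correlation.

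A finished stage must also be moved out of the rare event, and the gradient of that transition must not reveal the protected direction. Each stage therefore has a second hidden direction, which controls the transition.

## 4 An Optimal Method with Layered Momentum

Let $\zeta=(\xi_1,\xi_2,\xi_3)$ be a triple of independent samples. Let $M(x,\zeta)$ be the coordinatewise median of the three stochastic gradients at $x$, and put
$$Z(x,\zeta)=\nabla f(x,\xi_1)-M(x,\zeta).$$
The median has finite variance but is biased. The residual $Z$ depends only on the noise, and its mean cancels that bias.

Given $\theta\in[1/N,1]$, let $\lambda_\ell=2^\ell\sigma_1\theta^{-1/p}$ and $\Lambda=\sigma_1N^{1/p}$. Let $J$ be the least $\ell\ge0$ with $\lambda_\ell\ge\Lambda$. Define the layers
$$Y_0=M+\operatorname{clip}(Z,\lambda_0),\qquad Y_\ell=\operatorname{clip}(Z,\lambda_\ell)-\operatorname{clip}(Z,\lambda_{\ell-1})\quad(1\le\ell\le J).$$
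For a batch size $b$, each layer has its own momentum:
$$W(r)=\frac{\sigma_1^pr^{2-p}}{\varepsilon^2},\qquad W_\ell=W(\lambda_\ell),\qquad \alpha_\ell=\min\{1,b/W_\ell\},\qquad\beta_\ell=1-\alpha_\ell.$$
Note that $W(\sigma_1\vartheta^{-1/p})=V(\vartheta)$. In particular, $W_0=V(\theta)$ and $W_J\le2N$.

> **Algorithm 1: Layered NSGD.** Input: $\theta$, $T$, $b$, $\gamma$, and a mode (*single* or *paired*).
>
> Set $x_0=0$. Draw $\lceil N\rceil$ triples, and let $g_{0,\ell}$ be the average of $Y_\ell(x_0,\cdot)$ over them. Write $g_t=\sum_{\ell=0}^Jg_{t,\ell}$.
>
> For $t=1,\dots,T-1$:
>
> 1. Set $x_t=x_{t-1}-\gamma g_{t-1}/\|g_{t-1}\|$, with $0/0=0$. Set $D_{t,\ell}=0$ for all $\ell$.
> 2. In single mode, set $\tilde x_t=x_t+(\beta_0/\alpha_0)(x_t-x_{t-1})$. In paired mode, set $\tilde x_t=x_t$, draw a fresh triple $\zeta$, and reset $D_{t,0}=Y_0(x_t,\zeta)-Y_0(x_{t-1},\zeta)$.
> 3. Draw $b$ fresh triples, and let $\bar Y_{t,\ell}$ be the average of $Y_\ell(\tilde x_t,\cdot)$ over them.
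> 4. Set $g_{t,\ell}=\beta_\ell(g_{t-1,\ell}+D_{t,\ell})+\alpha_\ell\bar Y_{t,\ell}$ for all $\ell$.
>
> Output a uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$.

### 4.1 Convergence Analysis

**Theorem 4.1.** Suppose that Assumptions 2.1–2.3 and (2) hold. Let $\theta\in[1/N,1]$ and $\gamma=\Delta/(\varepsilon T)$. Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le10^3\varepsilon$ in each of the following cases.

**(a) Single mode.** Take $T=\lceil A_1\rceil$ and $b=\lceil(AV(\theta)+BH(\theta))/T\rceil$. The method uses
$$O\big(N+A_1+AV(\theta)+BH(\theta)\big)$$
samples and evaluates each once. If $\theta=1/N$, the term $BH(\theta)$ may be dropped from both $b$ and the bound.

**(b) Paired mode.** Take $T=\lceil\max\{A_1,B\theta^{-1/q}\}\rceil$ and $b=\max\{1,\lceil BH(\theta)/T\rceil\}$. The method uses $O(N+A_1+BH(\theta))$ samples and evaluates $3(T-1)$ of them twice.

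The proof is in Appendix C.

## 5 The Minimax Complexity

The proofs for this section are in Appendix D.

### 5.1 Under $(q,\delta)$-Similarity

**Theorem 5.1 (One point per sample).** Under Assumptions 2.1–2.3 and (2), let
$$\mathfrak S=N+\min\{AN,\ BN^{1/q}+AS\kappa^\rho\}.$$
Then $\mathfrak S\lesssim\mathfrak n(0)\lesssim\mathfrak S+A_1$. In particular, $\mathfrak n(0)\asymp\mathfrak S$ whenever $L_1\le LS$. This condition always holds if $L_2=\infty$, and otherwise it holds for all small enough $\varepsilon$.

**Theorem 5.2 (Limited reuse).** Suppose that Assumptions 2.1–2.3 hold with $L_2=\infty$, and assume (2). If $\kappa^{q'}>N$, then $\mathfrak n(m)\asymp AN$ for every $m$. Otherwise, put $m_*=A\kappa^{q'}$. There are $c',C'>0$, depending only on $p,q$, such that
$$\mathfrak n(m)\asymp\begin{cases}N+BN^{1/q}+AS\kappa^\rho,& m\le c'm_*,\\[2pt] N+A+BN^{1/q}+BS\,(B/m)^{\nu_+},& m\ge C'm_*.\end{cases}$$

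### 5.2 Under $q$-Weak Average Smoothness

**Corollary 5.3.** On the $q$-WAS class, let $\varepsilon\le\sigma_1$ and $\bar A:=\bar L\Delta/\varepsilon^2\ge256$. For every $m\ge0$,
$$\mathfrak n(m)\asymp N+\bar AN^{1/q}+\bar AS\,(1+m/\bar A)^{-\nu_+}.$$
If $p\le2q/(2q-1)$, this is the rate (1), even for $m=0$. Otherwise, with the other parameters fixed, $\mathfrak n(0)=\Theta(\varepsilon^{-4})$, while (1) has a strictly smaller exponent.

### 5.3 Under Bounded Central Moments of the Hessians

**Corollary 5.4.** Let $p=q$, and let Assumptions 2.1–2.2 hold with $L_2<\infty$. Suppose that each $f(\cdot,\xi)$ is $C^2$ and that its Hessian satisfies $\|\nabla^2f(x,\xi)-\nabla^2F(x)\|_{L^q}\le\sigma_2$. For fixed positive parameters and $\varepsilon\to0$,
$$\mathfrak n(0)=\Theta\big(\varepsilon^{-\max\{1+p',\,(5+p')/2\}}\big),\qquad \mathfrak n(\infty)=\Theta\big(\varepsilon^{-1-p'}\big).$$

### 5.4 Discussion of the Obtained Results

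The exponent $1+p'=(2p-1)/(p-1)$ is that of the second-order methods of Sadiev et al. (2025) and Fradin et al. (2025). For $p\le3/2$, Corollary 5.4 attains it with neither Hessians nor reuse. The corollary needs the stochastic Hessian to be the derivative of the stochastic gradient. It does not cover an unrelated unbiased Hessian estimator.

Three further restrictions apply:

- Algorithm 1 uses the problem parameters and stores $J+1=O(1+\log N)$ momentum vectors.
- For $m>0$, reuse is decided before the sample is seen, as in the protocol of Fradin et al. Selective reuse is a different model.
- When $\delta\ll L_1$, the complexity can drop sharply near $m_*$. Theorem 5.2 locates this drop only up to a constant factor.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
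- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- A. Cutkosky, H. Mehta (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
- A. Cutkosky, F. Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- F. Hübler, I. Fatkhullin, N. He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
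- W. Jiang (2026). Adaptive variance reduction under heavy-tailed gradient noise. arXiv:2612.48054.
- Z. Liu, Z. Zhou (2025). Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. *ICLR*.
- N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov (2024). Breaking the heavy-tailed noise barrier in stochastic optimization problems. *AISTATS*.
- A. Sadiev, P. Richtárik, I. Fatkhullin (2025). Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. *NeurIPS*.
- M. Vukovic, D. Jakovetic (2026). Robust stochastic first order methods in heavy-tailed noise via medoid mini-batch gradient sampling. arXiv:2605.07634.

## A The Worst-Case Function

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Fix a nonnegative, nondecreasing $C^\infty$ function $\Phi$ whose derivative has compact support and equals $10$ on $[-1,5]$. Then
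$$t-r\,\Phi'(t)\le-1\qquad(t\le5,\ r\ge3/4).\tag{5}$$

The universal constants $\eta\in(0,1]$ and $R\ge1$ are chosen in Lemma A.1. On $\mathbb R^d$, define the cutoff
$$\pi(z)=\psi(2-\|z\|^2/R^2)\,z.$$
It is the identity on the ball of radius $R$, and $\|\pi(z)\|\le\sqrt2R$ everywhere. Its first three derivatives are bounded independently of $d$ and $R$. The matrix $D\pi(z)$ is symmetric and maps $z$ to a multiple of $z$.

Let $U=(u_j,v_j)_{j\le T}$ be vectors in $\mathbb R^d$. Call $U$ *regular* if all their squared norms lie in $[3/4,4]$. For $x=(z,x^1,\dots,x^T)\in(\mathbb R^d)^{T+1}$, put $y_0=5$ and
$$a_j=\langle u_j,\pi(z)\rangle,\qquad y_j=\langle v_j,\pi(x^j)\rangle,\qquad\Sigma_j=4\sum_{l\ge j}\psi(y_l-1)^2,$$
$$Q_j=\psi(y_{j-1}-4)\,\Phi(y_j)\,\psi(1-\Sigma_j),\qquad\omega_j=\psi(y_{j-1}-2)\,\psi(3-\Sigma_j).$$
With sums over $1\le j\le T$, define
$$\Gamma=-\sum_j\psi(y_{j-1}-4)\Phi(y_j),\qquad P=\Gamma+\sum_jQ_j+\frac\eta2\|z\|^2+\frac12\sum_j\|x^j\|^2,$$
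$$G=-\sum_j\big[\eta\,\omega_j\Phi(a_j)+\psi(a_j-4)Q_j\big],\qquad F=P+G.$$

Here $\Gamma$ is a chain, and $Q_j$ cancels its current link. The function $G$ pulls $z$ towards $u_j$ and restores the link once $a_j$ is large.

**Lemma A.1.** There are universal constants $\eta,R,c_0>0$ and $C\ge1$ such that, for regular $U$:

(a) $F(0)-\inf F\le CT$. Moreover, $\|\nabla^rG\|\le C$ for $r=1,2,3$, and $\|\nabla^rF\|\le C$ for $r=2,3$.

(b) If $y_T<5$, then $\|\nabla F(x)\|\ge c_0$.

*Proof.* **Step 1: Disjoint supports.** Both $Q_j$ and $\omega_j$ vanish outside the closed set $\mathcal R_j=\{y_{j-1}\ge2,\ \Sigma_j\le3\}$. If $i<j$, then $y_{j-1}\ge2$ implies $\Sigma_i\ge4$. The sets $\mathcal R_j$ are therefore disjoint. Near any point, at most one index contributes to $G$ and to $\sum_jQ_j$.

**Step 2: Derivatives.** The bounds in this step do not depend on $T,d,\eta$ or $R$. Each $a_j$ and $y_j$ has bounded derivatives of orders one to three.

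The function $\Sigma_j$ is a sum of functions of separate blocks, so its second and third derivatives are bounded. Also $\|\nabla\Sigma_j\|^2=O(\Sigma_j)$, which is bounded on $\mathcal R_j$. By the chain rule and Step 1, both $G$ and $\sum_jQ_j$ are bounded, together with their first three derivatives.

Each term of $\Gamma$ is bounded and involves at most two consecutive blocks. Thus $|\Gamma|=O(T)$, and each block of $\nabla\Gamma$ is bounded. For $r=2,3$ and a direction $h$ with blocks $h^j$,
$$|\nabla^r\Gamma[h,\dots,h]|=O\Big(\sum_j\|h^j\|^r\Big)=O(\|h\|^r).$$
This proves (a). It also shows that every block of the gradient of the nonquadratic part of $F$ has norm at most a universal constant $C_0$.

**Step 3: Constants.** The partial derivatives $\partial\omega_j/\partial y_i$ are universally bounded. Using Step 1, choose $\eta$ so that
$$4\eta\,\Big|\sum_j\Phi(a_j)\frac{\partial\omega_j}{\partial y_i}\Big|\le\frac12\qquad\text{for all }i\text{ and all points}.$$
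Set $R=(C_0+1)/\eta$. If some block of $x$ has norm at least $R$, the quadratic term gives $\|\nabla F(x)\|\ge1$. We may therefore assume that $\pi$ is the identity near every block.

**Step 4: No stationary points.** Suppose first that some $j$ satisfies $y_{j-1}\ge4$, $\Sigma_j\le1$ and $a_j\le5$. Then $\omega_j=1$. Since $Q_j\ge0$, (5) gives
$$\langle u_j,\nabla_zF\rangle=\eta a_j-\|u_j\|^2\big[\eta\Phi'(a_j)+\psi'(a_j-4)Q_j\big]\le-\eta.$$

Otherwise, every product $(1-\psi(a_j-4))Q_j$ vanishes near $x$. The nonquadratic part of $F$ is then locally $\Gamma-\eta\sum_j\omega_j\Phi(a_j)$. Let $i$ be the first index with $y_i<5$. Since $y_{i-1}\ge5$, we have $\partial\Gamma/\partial y_i\le-\Phi'(y_i)$. Hence
$$\langle v_i,\nabla_{x^i}F\rangle\le y_i-\|v_i\|^2\Phi'(y_i)+\tfrac12\le-\tfrac12.$$
So (b) holds with $c_0=\eta/4$. ∎

Call $x$ *$j$-closed* if $a_j<4$ and $y_l<1$ for all $l\ge j$.

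**Lemma A.2.** Near a $j$-closed point,
$$P=P_{<j},\qquad G=G_{<j}-\eta\,\psi(y_{j-1}-2)\,\Phi(a_j),$$
where the functions $P_{<j}$ and $G_{<j}$ are determined by $(u_l,v_l)_{l<j}$.

*Proof.* Locally, $\Sigma_i=0$ for $i\ge j$, and the other $\Sigma_i$ involve only $y_1,\dots,y_{j-1}$. For $i\ge j$, the term $Q_i$ therefore cancels the $i$-th term of $\Gamma$. For $i>j$, we have $\omega_i=Q_i=0$. Finally, $\omega_j=\psi(y_{j-1}-2)$ and $\psi(a_j-4)=0$. ∎

At a $j$-closed point, the gradient of the last term of $G$ in the block $z$ is $\mathsf Ju_j$, where
$$\mathsf J=-\eta\,\psi(y_{j-1}-2)\,\Phi'(a_j)\,D\pi(z).$$
Let $C_1$ be a universal bound on $\|\mathsf J\|$.

**The sample functions.** Fix $\theta\in(0,1]$ and $\tau>0$. Let $\xi=(\chi,w)$, with independent $\chi\sim\operatorname{Ber}(\theta)$ and $w\sim\mathcal N(0,I_d/d)$. Set
$$f(x,\xi)=P(x)+\frac\chi\theta\big(G(x)+C_1\tau\langle w,z\rangle\big).\tag{6}$$
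Its value and derivatives are unbiased. For $r>1$, we have $\|\chi/\theta-1\|_{L^r}\le2\theta^{-1/r'}\mathbf 1_{\theta<1}$. After enlarging $C$, every regular $U$ therefore satisfies
$$\|\nabla f-\nabla F\|_{L^p}\le C\theta^{-1/p'}(\mathbf 1_{\theta<1}+\tau),\qquad\|\nabla^2f-\nabla^2F\|_{L^q}\le C\theta^{-1/q'}\mathbf 1_{\theta<1}.\tag{7}$$
Integrating along segments shows that the second bound is also a similarity constant.

## B Proofs of the Lower Bounds

### B.1 Exact Linear Measurements

**Lemma B.1.** Let $h\sim\mathcal N(0,\varsigma^2I_d/d)$, with $\varsigma\le1$, be independent of a random element $\mathcal X$. For $i\le r$, let $z_i\in\mathbb R^d$ be a function of $\mathcal X$ and $\langle h,z_1\rangle,\dots,\langle h,z_{i-1}\rangle$. Let $\Pi$ be the projection onto the span of $z_1,\dots,z_r$. Then $\mathbb E\|\Pi h\|^2\le r/d$.

*Proof.* Apply Gram–Schmidt to the $z_i$. Condition on $\mathcal X$ and the earlier measurements. By induction, the component of $h$ orthogonal to the earlier vectors is a centered isotropic Gaussian on that subspace, with variance $\varsigma^2/d$ per coordinate. Each new direction thus adds at most $1/d$ to $\mathbb E\|\Pi h\|^2$. ∎

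### B.2 Progress of an Arbitrary Algorithm

**Lemma B.2.** Consider an algorithm with budgets $(n,m)$ that interacts with (6), and suppose that
$$\theta R^2n/\tau^2+\theta m\le T/4.$$
If $d$ is large enough in terms of $n,K,T$, there is a regular $U$ for which $\|\nabla F(\hat x)\|\ge c_0$ with probability at least $1/2$.

*Proof.* Draw all $u_j,v_j$ independently from $\mathcal N(0,I_d/d)$. Let $k=\lfloor\tau^2/R^2\rfloor$. For each stage $j$, prepare a list of noisy copies
$$o_{j,i}=u_j+\tau w_{j,i}\qquad(1\le i\le k),$$
with independent $w_{j,i}\sim\mathcal N(0,I_d/d)$.

**Step 1: An exact simulation of the oracle.** The simulator keeps a current stage $j$, initially $1$. It declares *failure* if a query point is not $j$-closed. Otherwise it draws a fresh $(\chi,w)$ and proceeds as follows.

1. If $\chi=0$, it returns the true answer.
2. If $\chi=1$, the round is single-point, and list $j$ has an unused entry, it takes the next entry $o_{j,i}$. It returns the true answer with $w$ replaced by
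$$\tilde w=C_1^{-1}\big(\mathsf Jw_{j,i}+(C_1^2I-\mathsf J^2)^{1/2}w\big).$$
3. In every other case, it *opens* stage $j$: it returns the true answer and increases $j$ by one.

The output is checked for failure in the same way. After a failure, or once all $T$ stages are open, the simulator stops checking and acts as the true oracle.

Given $U$ and the past, the unused $w_{j,i}$ is still a fresh Gaussian vector. Hence $\tilde w\sim\mathcal N(0,I_d/d)$ conditionally. So for each $U$, the simulated interaction has the correct law.

**Step 2: What the answers depend on.** By Lemma A.2, an answer in case 1 is determined by $(u_l,v_l)_{l<j}$ and the scalars $\langle u_j,z\rangle$ at the query points.

In case 2, the gradient also involves the vector
$$\mathsf Ju_j+C_1\tau\tilde w=\mathsf Jo_{j,i}+\tau(C_1^2I-\mathsf J^2)^{1/2}w.$$
The sample value also involves $\langle\tilde w,z\rangle$. Since $\mathsf Jz$ is parallel to $z$, this scalar is determined by the displayed vector and $\langle u_j,z\rangle$.

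In case 3, the answer involves no vector of a later stage.

Thus, until failure or the opening of stage $l$, the interaction depends on $(u_l,v_l)$ only through list $l$ and the scalars $\langle u_l,z\rangle$ and $\langle v_l,x^l\rangle$ at the query points.

**Step 3: Failure is unlikely.** Put $\bar u_l=(k+\tau^2)^{-1}\sum_io_{l,i}$. A covariance computation shows that $u_l-\bar u_l$ is independent of list $l$. It is a centered isotropic Gaussian with variance at most $1/d$ per coordinate. The vector $\bar u_l$ is also centered and isotropic Gaussian, with
$$\mathbb E\|\bar u_l\|^2=\frac k{k+\tau^2}\le R^{-2}.$$

Apply Lemma B.1 to each $h\in\{v_l,\ u_l-\bar u_l\}$. Let $\mathcal X$ consist of the lists, the other hidden vectors, the draws $(\chi,w)$ and the algorithm's seed. The measurement vectors are the relevant blocks of the queries and of the output, up to failure or the opening of stage $l$, and are zero afterwards. Step 2 verifies the hypothesis of the lemma with $r=Kn+1$.

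Use Markov's inequality, concentration of Gaussian norms, and a union bound. For large $d$, with probability at least $3/4$, the family $U$ is regular, every $\|\bar u_l\|\le2/R$, and all $2T$ projections satisfy $\|\Pi h\|\le1/(2R)$.

On this event, every point checked at stage $j$ satisfies
$$|y_l|\le\frac{\sqrt2R}{2R}<1\quad(l\ge j),\qquad|a_j|\le\sqrt2R\Big(\frac2R+\frac1{2R}\Big)<4.$$
So no failure occurs.

**Step 4: Few stages open.** Opening a stage requires either $k+1$ single-point rounds with $\chi=1$, or one multi-point round with $\chi=1$. The type of a round is chosen before $\chi$ is drawn. The expected number of opened stages is therefore at most
$$\frac{\theta n}{k+1}+\theta m\le\frac T4.$$
By Markov's inequality, all $T$ stages open with probability at most $1/4$.

Combining this with Step 3, with probability at least $1/2$ the family $U$ is regular and the output has $y_T<1$. Some regular $U$ thus has $y_T<1$ with conditional probability at least $1/2$. Lemma A.1(b) finishes the proof. ∎

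### B.3 Proof of Theorem 3.1

**Step 1: The term $N$.** Let $\theta=\min\{1,32^{p'}/N\}$, $\chi\sim\operatorname{Ber}(\theta)$ and $u\sim\mathcal N(0,I_d/d)$. Take
$$f(z,\chi)=\frac L2\|z\|^2-8\varepsilon\frac\chi\theta\langle u,z\rangle.$$
If $\|u\|^2\in[3/4,4]$, the gap is at most $128\varepsilon^2/L\le\Delta$. The noise has $L^p$ norm at most $32\varepsilon\theta^{-1/p'}\mathbf 1_{\theta<1}\le\sigma_1$. The Hessian is constant and noiseless, so the instance is admissible.

Suppose $n\le1/(4\theta)$. With probability at least $3/4$, every $\chi$ is zero. The algorithm then learns about $u$ only through the values $\langle u,z\rangle$. Apply Lemma B.1 to the queries and the output. With probability tending to one as $d\to\infty$, we have $\|\Pi u\|\le1/4$ and $\|u\|^2\in[3/4,4]$. In that case,
$$\|\nabla F(\hat x)\|\ge8\varepsilon\|u-\Pi u\|>4\varepsilon.$$
So the algorithm fails for some admissible $u$. Hence $n>1/(4\theta)\gtrsim N$.

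**Step 2: Rescaling.** Now fix any $\theta\in[1/N,1]$ with $T_\theta>0$. Put
$$\varepsilon_0=\frac{4\varepsilon}{c_0},\qquad L_0=\frac{T_\theta\varepsilon^2}{C\Delta},\qquad T=\Big\lfloor\frac{L_0\Delta}{C\varepsilon_0^2}\Big\rfloor,$$
$$\theta_0=\min\{1,(8C/c_0)^{p'}\theta\},\qquad\tau=\frac{\sigma_1\theta_0^{1/p'}}{2C\varepsilon_0}.$$
If $T=0$, then $T_\theta\lesssim1$, and (4) follows from Step 1 and $V(\theta)\le N$.

Otherwise $T\asymp T_\theta$. Use (6) with parameters $(T,\theta_0,\tau)$, and rescale it to
$$f^\star(x,\xi)=\frac{\varepsilon_0^2}{L_0}\,f\Big(\frac{L_0x}{\varepsilon_0},\xi\Big).$$
Derivatives of orders one, two and three are multiplied by $\varepsilon_0$, $L_0$ and $L_0^2/\varepsilon_0$ respectively. Since $CL_0\le L$ and $\varepsilon_0\ge\varepsilon$, Lemma A.1 gives Assumption 2.1.

In (7), the term with $\tau$ contributes $\sigma_1/2$ to the gradient noise. If $\theta_0=1$, there is no other noise. If $\theta_0<1$, then $\theta_0\ge(8C/c_0)^{p'}/N$, so the other term contributes at most $\sigma_1/2$. In that case $\theta<1$ as well, so $CL_0\le\delta\theta^{1/q'}$ and the Hessian noise is at most $\delta$. Thus Assumptions 2.2 and 2.3 hold.

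**Step 3: Conclusion.** If the hypothesis of Lemma B.2 held, some admissible instance would have $\mathbb E\|\nabla F^\star(\hat x)\|\ge2\varepsilon$. Therefore
$$\theta_0R^2n/\tau^2+\theta_0m>T/4.$$
Finally, $\theta_0\asymp\theta$ and $\theta_0/\tau^2\asymp\theta^{1-2/p'}/S=1/V(\theta)$. This gives (4). ∎

## C Missing Proofs in Section 4

### C.1 Auxiliary Lemmas

Write $e_i=e(x,\xi_i)$, and let $\bar e$ be the coordinatewise median of $e_1,e_2,e_3$. Then $M=\nabla F+\bar e$ and $Z=e_1-\bar e$.

**Lemma C.1.** We have $\|\bar e\|_{L^2}\le\sqrt3\sigma_1$ and $\|Z\|_{L^p}\le3\sigma_1$. With the same triple at $x$ and $y$,
$$\|\bar e(x)-\bar e(y)\|_{L^q}\le3\delta\|x-y\|,\qquad\|Z(x)-Z(y)\|_{L^q}\le4\delta\|x-y\|.$$

*Proof.* The absolute value of a median of three reals is at most the larger absolute value of any two of them. Hence $\|\bar e\|^2\le\|e_i\|^2+\|e_j\|^2$ whenever $i\ne j$. Choosing the two smallest norms gives
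$$\|\bar e\|^2\le\sum_{i<j}\|e_i\|\,\|e_j\|.$$
By independence, the right side has expectation at most $3\sigma_1^2$. The remaining claims follow from the triangle inequality, because the median is $1$-Lipschitz in each argument. ∎

Let $\mu_\ell(x)=\mathbb EY_\ell(x,\zeta)$. Put $\tilde Y_0=Y_0-\nabla F$ and $\tilde Y_\ell=Y_\ell$ for $\ell\ge1$. The layers sum to $M+\operatorname{clip}(Z,\lambda_J)$, and $\mathbb E[M+Z]=\nabla F$. Consequently,
$$\Big\|\sum_\ell\mu_\ell-\nabla F\Big\|\le\Lambda^{1-p}\,\mathbb E\|Z\|^p\le9\varepsilon.\tag{8}$$

The next two lemmas sum over the layers before taking expectations. This avoids a logarithmic loss, even at the threshold.

**Lemma C.2.** For every $x$, $\big\|\sum_{\ell=0}^JW_\ell^{-1/2}\|\tilde Y_\ell\|\,\big\|_{L^2}\le16\varepsilon$.

*Proof.* We have $W_\ell^{-1/2}=\varepsilon\sigma_1^{-p/2}\lambda_\ell^{p/2-1}$ and $W_0\ge S$. For layer zero,
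$$\lambda_0^{p/2-1}\|\operatorname{clip}(Z,\lambda_0)\|\le\|Z\|^{p/2}.$$
For $\ell\ge1$, we have $\|Y_\ell\|\le\lambda_{\ell-1}\mathbf 1_{\|Z\|>\lambda_{\ell-1}}$. Hence
$$\sum_{\ell\ge1}\lambda_\ell^{p/2-1}\|Y_\ell\|\le\sum_{\ell:\ \lambda_{\ell-1}<\|Z\|}\lambda_{\ell-1}^{p/2}\le3.5\,\|Z\|^{p/2}.$$
The whole sum is thus at most $\varepsilon\|\bar e\|/\sigma_1+4.5\,\varepsilon(\|Z\|/\sigma_1)^{p/2}$. By Lemma C.1, its $L^2$ norm is at most $(\sqrt3+13.5)\varepsilon$. ∎

**Lemma C.3 (The tail layers move slowly).** With $H=H(\theta)$,
$$\sum_{\ell=1}^JW_\ell\|\mu_\ell(x)-\mu_\ell(y)\|\le192\,H\delta\|x-y\|.$$
Moreover, $\tilde\mu_0:=\mu_0-\nabla F$ is $17\delta\theta^{1/q'}$-Lipschitz.

*Proof.* Let $\mathsf c_\ell(v)=\operatorname{clip}(v,\lambda_\ell)-\operatorname{clip}(v,\lambda_{\ell-1})$. Let $\varphi(r)=W(\min\{r,\Lambda\})\mathbf 1_{r>\lambda_0}$, which is nondecreasing.

Let $r=\|v\|$ differ from all clipping radii. The radial and tangential derivatives give
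$$\|D\mathsf c_\ell(v)\|\le(\lambda_\ell/r)\,\mathbf 1_{r>\lambda_{\ell-1}}.$$
If any of these indicators is nonzero, let $k\le J$ be the largest such index. Then $\lambda_k<2\min\{r,\Lambda\}$, and
$$\sum_\ell W_\ell\|D\mathsf c_\ell(v)\|\le2W_k\lambda_k/r\le4W_k\le8\varphi(r).$$
Integrating along the segment from $v$ to $v'$ gives
$$\sum_\ell W_\ell\|\mathsf c_\ell(v)-\mathsf c_\ell(v')\|\le8\big(\varphi(\|v\|)+\varphi(\|v'\|)\big)\|v-v'\|.\tag{9}$$

For $r>\lambda_0$, the number $\vartheta=(\sigma_1/\min\{r,\Lambda\})^p$ lies in $[1/N,\theta]$. By (3),
$$\varphi(r)=V(\vartheta)\le H\vartheta^{-1/q'}\le H(r/\sigma_1)^{p/q'}.$$
Thus $\|\varphi(\|Z\|)\|_{L^{q'}}\le3^{p/q'}H\le3H$. Apply (9) to $Z(x)$ and $Z(y)$, take expectations, and use Hölder's inequality with Lemma C.1. The resulting constant is $8\cdot6\cdot4=192$.

For the second claim, note that $\tilde\mu_0=\mathbb E[\operatorname{clip}(Z,\lambda_0)-Z]$. The map $v\mapsto\operatorname{clip}(v,\lambda_0)-v$ is $1$-Lipschitz and vanishes for $\|v\|\le\lambda_0$. By Markov's inequality, the probability that $\|Z(x)\|$ or $\|Z(y)\|$ exceeds $\lambda_0$ is at most $18\theta$. Hölder's inequality gives the Lipschitz constant $4\delta(18\theta)^{1/q'}\le17\delta\theta^{1/q'}$. ∎

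The common triple at $x$ and $y$ appears only in this proof. In single mode, the algorithm never evaluates a sample twice.

### C.2 Proof of Theorem 4.1

For any vector $g$, we have $-\langle\nabla F,g/\|g\|\rangle\le-\|\nabla F\|+2\|g-\nabla F\|$. Define $x_T$ by one further step. Smoothness and telescoping give the usual descent bound
$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\gamma T}+\frac{L_1\gamma}2+\frac2T\sum_{t<T}\mathbb E\|g_t-\nabla F(x_t)\|.\tag{10}$$
The first two terms total at most $1.5\varepsilon$. In the rest of the proof, "average" means $T^{-1}\sum_{t<T}\mathbb E\|\cdot\|$.

The error $E_{t,\ell}=g_{t,\ell}-\mu_\ell(x_t)$ unrolls as
$$E_{t,\ell}=\beta_\ell^tE_{0,\ell}+\sum_{s=1}^t\alpha_\ell\beta_\ell^{t-s}\big(\bar Y_{s,\ell}-\mu_\ell(\tilde x_s)\big)+\sum_{s=1}^t\beta_\ell^{t-s}\,\Xi_{s,\ell},\tag{11}$$
where the drift terms are
$$\Xi_{s,\ell}=\beta_\ell\big(D_{s,\ell}+\mu_\ell(x_{s-1})-\mu_\ell(x_s)\big)+\alpha_\ell\big(\mu_\ell(\tilde x_s)-\mu_\ell(x_s)\big).$$
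We will use
$$\alpha_\ell\le b/W_\ell,\qquad\beta_\ell/\alpha_\ell\le W_\ell/b,\qquad\|\tilde x_s-x_s\|\le h:=\gamma W_0/b.$$
Unless $BH$ has been dropped from $b$, we also have $\delta\gamma H/b=\varepsilon BH/(bT)\le\varepsilon$.

**Step 1: Initialization.** The vector $\sum_\ell\beta_\ell^tE_{0,\ell}$ is the mean of $\lceil N\rceil$ independent centered copies of $\sum_\ell\beta_\ell^t\tilde Y_\ell$. By Lemma C.2, its second moment is at most $W_J(16\varepsilon)^2/N\le512\varepsilon^2$. Its average is at most $23\varepsilon$.

**Step 2: Sampling noise.** Let $X_t$ be the middle term of (11), summed over $\ell$. Its summands in $s$ are martingale differences. Therefore
$$\sum_{t<T}\mathbb E\|X_t\|^2\le\frac1b\sum_{s=1}^{T-1}\mathbb E\sum_{t\ge s}\Big(\sum_\ell\alpha_\ell\beta_\ell^{t-s}\|\tilde Y_\ell(\tilde x_s,\zeta)\|\Big)^2,$$
where $\zeta$ is an independent triple. We have $\sum_{i\ge0}\alpha_\ell^2\beta_\ell^{2i}\le\alpha_\ell\le b/W_\ell$. By Minkowski's inequality in $t$, the inner sum is at most
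$$b\Big(\sum_\ell W_\ell^{-1/2}\|\tilde Y_\ell\|\Big)^2.$$
Lemma C.2 now bounds the average of $X_t$ by $16\varepsilon$.

**Step 3: Drift of the tail layers.** For every layer,
$$\sum_{t<T}\Big\|\sum_{s\le t}\beta_\ell^{t-s}\Xi_{s,\ell}\Big\|\le\sum_{s<T}\frac{\|\Xi_{s,\ell}\|}{\alpha_\ell}.\tag{12}$$
For $\ell\ge1$, using $W_\ell\ge W_0$,
$$\frac{\|\Xi_{s,\ell}\|}{\alpha_\ell}\le\frac{W_\ell}b\|\mu_\ell(x_{s-1})-\mu_\ell(x_s)\|+\frac{W_\ell}{W_0}\|\mu_\ell(\tilde x_s)-\mu_\ell(x_s)\|.$$
By Lemma C.3, these layers together contribute at most $384H\delta\gamma/b\le384\varepsilon$ on average. If $\theta=1/N$, then $J=0$ and there are no such layers.

**Step 4: Layer zero in single mode.** Split $\mu_0=\nabla F+\tilde\mu_0$. Since $bT\ge AV(\theta)$, we have $h\le\varepsilon/L$.

The part $\nabla F$ contributes at most $2L_1h$ to $\|\Xi_{s,0}\|/\alpha_0$. Moreover,
$$\beta_0(x_{s-1}-x_s)+\alpha_0(\tilde x_s-x_s)=0.$$
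If $L_2<\infty$, Taylor expansion at $x_s$ therefore bounds the same contribution by $L_2\gamma^2\beta_0/(2\alpha_0^2)\le L_2h^2/2$. By the definition of $L$, one of these two bounds is at most $2\varepsilon$.

By Lemma C.3, the part $\tilde\mu_0$ contributes at most $34\delta\theta^{1/q'}h\le34\delta\gamma H/b\le34\varepsilon$. By (12), the average drift of layer zero is at most $36\varepsilon$.

If $\theta=1/N$, we can avoid using $\delta$. In that case (8) gives $\|\tilde\mu_0\|\le9\varepsilon$. The contribution of $\tilde\mu_0$ to the last term of (11) telescopes to
$$\beta_0^t\tilde\mu_0(x_0)-\tilde\mu_0(x_t)+\alpha_0\sum_{s\le t}\beta_0^{t-s}\tilde\mu_0(\tilde x_s),$$
which has norm at most $18\varepsilon$. So the condition $bT\ge BH$ is not needed.

**Step 5: Layer zero in paired mode.** Here $\Xi_{s,0}$ is $\beta_0$ times the conditionally centered version of $\tilde Y_0(x_s,\zeta)-\tilde Y_0(x_{s-1},\zeta)$. By Lemma C.1, its $L^q$ norm is at most $14\beta_0\delta\gamma$.

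We use the vector von Bahr–Esseen inequality (Hübler et al., 2025, Lemma 10). For martingale differences $\Upsilon_s$ in $\mathbb R^d$ and $q\in[1,2]$, it states that $\mathbb E\|\sum_s\Upsilon_s\|^q\le2\sum_s\mathbb E\|\Upsilon_s\|^q$. It gives
$$\mathbb E\Big\|\sum_{s\le t}\beta_0^{t-s}\Xi_{s,0}\Big\|^q\le2\,(14\delta\gamma)^q\,W_0/b.$$
Since $B/T\le\theta^{1/q}$,
$$(\delta\gamma)^q\frac{W_0}b=\varepsilon^q\Big(\frac BT\Big)^{q-1}\frac{BV(\theta)}{bT}\le\varepsilon^q\frac{BH}{bT}\le\varepsilon^q.$$
The average drift is therefore at most $28\varepsilon$.

**Step 6: Conclusion.** Together with (8), these bounds show that the average of $g_t-\nabla F(x_t)$ is at most $(9+23+16+384+36)\varepsilon=468\varepsilon$. Then (10) gives the claimed accuracy.

The method draws at most $3\lceil N\rceil+3(b+1)T$ samples. The stated counts follow, using $B\theta^{-1/q}\le BN^{1/q}\le BH$ in paired mode. ∎

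## D Missing Proofs in Section 5

For the upper bounds, apply Theorem 4.1 at accuracy $\varepsilon/10^3$. This changes $A,A_1,B,S,N$ by constant factors and enlarges the admissible range of $\theta$.

For the lower bounds, we may replace $m$ by $\min\{m,n\}$ in (4). Taking $\theta=1$ and $\theta=1/N$ gives, for every $m$,
$$\mathfrak n(m)\gtrsim N+A+\min\{AN,\,BN^{1/q}\}.\tag{13}$$

**Proof of Theorem 5.1.** Suppose $\kappa^{q'}>N$. Then $BN^{1/q}>AN$, so $\mathfrak S\asymp AN$. The claim follows from (13) and the last part of Theorem 4.1(a).

Otherwise, $\theta_*=\kappa^{-q'}$ lies in $[1/N,1]$, and
$$T_{\theta_*}=A,\qquad B\theta_*^{1/q'}\le A,\qquad V(\theta_*)=S\kappa^\rho\le N,\qquad BN^{1/q}\le AN.$$
Thus $\mathfrak S\asymp N+BN^{1/q}+AV(\theta_*)$. The lower bound follows from (13) and from (4) at $\theta_*$. The upper bound is Theorem 4.1(a) at $\theta_*$, because $BH(\theta_*)\le AV(\theta_*)+BN^{1/q}$.

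In both cases, $L_1\le LS$ implies $A_1\le AS\le\mathfrak S$. ∎

**Proof of Theorem 5.2.** Here $A=A_1$. The case $\kappa^{q'}>N$ follows from (13) and Theorem 5.1, so assume $\kappa^{q'}\le N$.

If $m\le cm_*/2$, then $\theta_*m\le cT_{\theta_*}/2$, and (4) gives $n\gtrsim AV(\theta_*)$. Together with (13) and Theorem 5.1, this proves the first line.

Now let $m\ge C'm_*$, and note that $m_*\ge\max\{A,B\}$. For the upper bound, use paired mode with
$$\theta=\max\{1/N,\ (6\cdot10^6B/m)^q\}.$$
For large $C'$, we have $\theta\le1$ and $3(T-1)\le m$. By (3),
$$BH(\theta)\lesssim BN^{1/q}+BS(B/m)^{\nu_+}.$$

For the lower bound, (13) suffices if $B=0$. It also suffices if $\nu\le0$, because then $S\le N^{1/q}$. In the remaining case, put $\theta=(cB/(2m))^q<1$.

- If $\theta<1/N$, then $BS\theta^{\nu/q}\le BN^{1/q}$, and (13) suffices again.
- If $\theta\ge1/N$, then $B\theta^{1/q'}\le B(B/m_*)^{q-1}\le A$. Hence $T_\theta=B\theta^{1/q'}$ and $\theta m=cT_\theta/2$. Now (4) gives
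$$n\gtrsim B\theta^{1/q'}V(\theta)=BS\theta^{\nu/q}\asymp BS(B/m)^\nu.\qquad∎$$

**Proof of Corollary 5.3.** Apply Theorem 5.2 to the classes with $L_1=\delta=\bar L/2$ and $L_1=\delta=2\bar L$, between which the $q$-WAS class lies. Both have $\kappa=1$ and $m_*\asymp\bar A$. The two formulas of that theorem agree up to constants when $m\asymp m_*$. Since $\mathfrak n$ is nonincreasing, they also determine it on $[c'm_*,C'm_*]$.

If $\nu\le0$, then $S\le N^{1/q}$, so the last term is dominated. If $\nu>0$, then $p'<2q\le4$, so $\max\{p',\,2+p'/q\}<4$. ∎

**Proof of Corollary 5.4.** Integrating the Hessian noise along a segment gives Assumption 2.3 with $\delta=\sigma_2$. Conversely, the hard instances of Theorem 3.1 belong to the class of the corollary. Hence Theorem 5.1 and (13) apply to it.

As $\varepsilon\to0$, we have $A=\Theta(\varepsilon^{-3/2})$ and $\kappa=\Theta(\varepsilon^{-1/2})$. Since $p=q$, we have $\rho=p'-2$, and $\kappa^{q'}\le N$ for small $\varepsilon$. Therefore
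$$BN^{1/q}=\Theta(\varepsilon^{-1-p'}),\qquad AS\kappa^\rho=\Theta(\varepsilon^{-(5+p')/2}),$$
which gives $\mathfrak n(0)$. The value of $\mathfrak n(\infty)$ follows from (13) and Theorem 4.1(b) with $\theta=1/N$. ∎
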